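# Population-level Balance with Multi-dimensional Polar Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space models for signed networks obtain balance by giving each node a scalar polar variable, whose sign places it in one of two factions. Polar vectors can describe several issues at once, but then the factions disappear. In this paper, we determine when population-level balance survives. The latent variables are i.i.d., and the logit of a positive sign is the inner product of two polar vectors that are not almost surely zero. In dimension two, the network is balanced for every latent distribution if and only if the kernel of edge probabilities is positive semidefinite. In dimension three or more, no kernel guarantees balance. The two-dimensional result rests on an explicit inequality for three vectors in the plane. For constant edge probabilities, we also show that the infimum of the proportion of balanced triangles in dimension $d$ is $3/d+O(d^{-2})$. If, in addition, signs are noiseless and $d\ge 13$, the minimum is exactly $(3d+1)/(d+1)^2$.

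## 1 Introduction

Edges in a signed network record friendship or hostility. A triangle is balanced when its three signs have a positive product, and a complete signed graph has only balanced triangles exactly when it splits into two hostile factions, one possibly empty (Harary 1953). Since observed networks are noisy, Tang and Zhu (2023) proposed a stochastic version of this property. Let $A_{ij}\in\{-1,0,1\}$ be the entries of the signed adjacency matrix of a network with exchangeable nodes.

**Definition 1 (Tang and Zhu 2023).** The network is *population-level balanced* if
$$\beta:=E\big(A_{12}A_{23}A_{31}\ \big|\ |A_{12}A_{23}A_{31}|=1\big)>0 .$$

Throughout, this expectation also averages over the latent variables. Thus $q=(1+\beta)/2$ is the population proportion of balanced triangles.

Tang and Zhu showed that a latent space model is balanced whenever its latent space splits into two factions, with expected signs positive within factions and negative across them. They implemented this with scalar *polar variables* $v_i$ and the logit $v_iv_j$. Their discussion raises the extension to $v_i^\top v_j$ with $v_i\in\mathbb R^d$, and notes that their condition then fails. Indeed, three planar vectors at $120^\circ$ to each other form a triangle with three negative expected signs. However, the condition is only sufficient. We therefore ask: *how many polar dimensions can the model have and still be balanced for every latent distribution?*

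To our knowledge, this question has not been studied. The balanced block model of Chen, Tang, and Zhu (2026) retains the two factions. Chen, Wang, and Tang (2024) and Shang, Zhang, and Tang (2026) develop inference for the degree of balance, and Pham et al. (2022) reproduce empirical triad counts with homophily dynamics. Closer to our question, Hoff (2005) and Arab Mohammadi et al. (2026) study products of the inner products themselves. For i.i.d. vectors, the mean of this product is $\operatorname{tr}\{(Evv^\top)^3\}\ge0$ in every dimension. That argument does not pass through the logistic link, which destroys positive semidefiniteness even for Gram matrices of rank one. In the plane, with noiseless signs and constant edge probabilities, unbalanced triangles are the cyclic triangles of a circular tournament (see Frankl and Füredi 1984). Their density is at most $1/4$ by Kendall and Babington Smith (1940). The logistic link uses up this whole margin, as $\beta$ can be arbitrarily close to zero.

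Our main finding is that the answer is two, and that it depends on how the *unsigned* edges form. With two polar dimensions, positive semidefiniteness of the edge kernel, a standard form of homophily, is necessary and sufficient for guaranteed balance. With three, a population of committed and nearly indifferent nodes is unbalanced under every kernel.

Section 2 states this classification. Section 3 examines the planar case and its limits. Section 4 quantifies the loss of balance in higher dimensions, and Section 5 lists open questions. The proofs are in the Supplemental Material that follows.

## 2 A Latent Space Model with Polar Vectors

An *edge kernel* is a symmetric measurable function $B:\mathcal X\times\mathcal X\to(0,1]$. It is *positive semidefinite* if all finite matrices $(B(x_i,x_j))$ are. A *link* is an odd measurable function $g:\mathbb R\to[-1,1]$.

**Definition 2 (Polar vector model).** Draw $(x_i,v_i)$ independently from a distribution $P$ on $\mathcal X\times\mathbb R^d$ with $P(v\ne0)>0$. Given these variables, generate the entries $A_{ij}=A_{ji}$, $i<j$, independently with
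$$\Pr(|A_{ij}|=1)=B(x_i,x_j),\qquad E\big(A_{ij}\mid |A_{ij}|=1\big)=g(v_i^\top v_j).$$

The logit $v_i^\top v_j$ corresponds to $g(t)=\tanh(t/2)$. After rescaling the vectors, we take the *logistic link* to be $g=\tanh$. The position $x$ and the polar vector $v$ may depend on each other in any way. Writing $B_{ij}=B(x_i,x_j)$ and $g_{ij}=g(v_i^\top v_j)$, we have
$$\beta=\frac{E(B_{12}B_{23}B_{31}\,g_{12}g_{23}g_{31})}{E(B_{12}B_{23}B_{31})}.\tag{1}$$

**Theorem 1.** *Consider the logistic link and any edge kernel $B$.*

*(i) If $d=1$, the network is population-level balanced for every $P$.*

*(ii) If $d=2$, it is population-level balanced for every $P$ if and only if $B$ is positive semidefinite.*

*(iii) If $d\ge3$, it is not balanced for some $P$. More precisely,*
$$\inf_P\beta\le-\frac{d(d-2)^3}{(d^2-2)^2}<0 .$$

Part (i) is the case treated by Tang and Zhu. The negative statements in (ii) and (iii) come from nodes with short polar vectors. Such nodes assign signs to each other almost at random, yet have firm signs toward nodes with very long vectors. They therefore create unbalanced triangles without creating an excess of balanced ones among themselves.

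**Example 1.** Take a regular tetrahedron centered at the origin of $\mathbb R^3$, and a constant $B$. Let $4/7$ of the nodes have a very short vector pointing to one vertex. Divide the others equally among very long vectors pointing to the other three vertices. Then $\beta$ approaches $-3/49$.

## 3 Balance in the Plane

Sufficiency in Theorem 1(ii) holds for a class of links. Let $h(t)=1+t^2/(1+t)$, and consider the condition
$$\max(1,t)\le \frac{t}{g(t)}\le h(t)\qquad\text{for all }t>0.\tag{2}$$

**Theorem 2.** *Let $d=2$, let $g$ be a continuous link satisfying (2), and let $B$ be positive semidefinite. Then the network is population-level balanced for every $P$. Condition (2) holds for the logistic link and for the rescaled probit link $\operatorname{erf}(\sqrt\pi\,t/2)$.*

The proof bounds $g_{12}g_{23}g_{31}$ from below by a sum of terms $\psi_{v_i}(v_j)\psi_{v_i}(v_k)$. Given node $i$, each term averages to a nonnegative quadratic form in $B$. This type of certificate comes from three-point bounds for spherical codes (Bachoc and Vallentin 2008) and from flag algebras (Razborov 2007). The difficulty here is to find functions $\psi$ that work for vectors of all lengths simultaneously.

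Positive semidefinite kernels include constants, random dot product kernels, Gaussian kernels, and degree-corrected assortative planted partitions. The next corollary treats the edge model of Tang and Zhu, in which $x=(\alpha,z)$ and $\Theta(x,x')=\alpha+\alpha'+z^\top z'$.

**Corollary 2.1.** *Let $d=2$ and let the link be logistic.*

*(i) If $v$ is independent of $x$, then $\beta>0$ for every edge kernel.*

*(ii) If $\Theta\le0$ on $\mathcal X\times\mathcal X$ and $B=e^{\Theta}$, then $\beta>0$ for every $P$.*

*(iii) Let $B=e^\Theta/(1+e^\Theta)$. If $\mathcal X$ contains two points with the same $z$ and different $\alpha$, then $\beta<0$ for some $P$. If $B\le\rho<1$, then $\beta>-3\rho$ for every $P$.*

Thus degree heterogeneity that depends on the polar vectors can break balance in the logistic edge model, but only slightly in a sparse network.

Scalar polar variables give balance for every sign-preserving link and for loops of every length. Neither property extends to the plane.

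**Proposition 1.** *Let $d=2$.*

*(i) There are a continuous nondecreasing link and a distribution $P$ for which $\beta<0$ with constant $B$.*

*(ii) For the logistic link and every odd $L\ge5$, there are a positive semidefinite $B$ and a distribution $P$ with $E(A_{12}A_{23}\cdots A_{L1})<0$.*

## 4 Worst-case Balance in Higher Dimensions

We now take $B$ to be constant and ask how small $q$ can be. By (1), the results also apply to any $B$ when $v$ is independent of $x$.

**Theorem 3.** *Let $B$ be constant. There is an absolute constant $C$ such that $q\ge 3/d-C/d^2$ for every nondecreasing link and every $P$. For the logistic link, $\inf_P q=3/d+O(d^{-2})$.*

So the construction in Theorem 1(iii) is asymptotically the worst case. We say that signs are *noiseless* if $g=\operatorname{sgn}$ and $\Pr(v_1^\top v_2=0)=0$. The uniform distribution on the vertices of a centered regular simplex then gives $q=(3d+1)/(d+1)^2$, which is below $1/2$ for $d\ge5$.

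**Theorem 4.** *Let $B$ be constant and let signs be noiseless.*

*(i) If $d\le3$, the network is population-level balanced for every $P$.*

*(ii) If $d\ge13$, then $\min_P q=(3d+1)/(d+1)^2$.*

Comparing part (i) with Theorem 1(iii) shows that the failure in dimension three is caused by the noise. Part (ii) is a Turán-type theorem. Among $n$ nonzero, pairwise non-orthogonal vectors in $\mathbb R^d$ with $d\ge13$, at most $d(d-1)n^3/\{6(d+1)^2\}$ triples have a negative product of inner products. Equality is attained whenever $d+1$ divides $n$.

**Remark 1.** The proofs optimize over weights, as in Motzkin and Straus (1965) and Frankl and Rödl (1984). Comparing a triangle count with a sparsest sign-switched graph is the idea behind the cofilling inequalities of Gromov (2010) and Matoušek and Wagner (2014). Theorem 4(i) adapts the double counting of de Caen (1983).

## 5 Discussion

Population-level balance does not require two factions. Under the logistic link, a second polar dimension preserves it whenever the edge kernel is positive semidefinite, and a third removes the guarantee.

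Several questions remain open. We conjecture that the bound in Theorem 1(iii) is the exact infimum for constant $B$, but we have proved this only asymptotically. For noiseless signs, we do not know whether $d=4$ guarantees balance. We also do not know whether the simplex is the worst case for $3\le d\le12$. It is not for $d=2$, where the uniform distribution on the circle gives $q=3/4<7/9$.

## Supplemental Material

### S1 A three-point inequality

Let $g$ satisfy (2). Put $N(r)=1+r+r^2$ and $\ell(t)=(1-1/t)_+$. For nonzero $u,v\in\mathbb R^2$, let $r=\|u\|$ and $s=\|v\|$, and let $\theta\in[0,\pi/2]$ be the angle between the lines that they span. Define
$$\psi_u(v)=\frac{\operatorname{sgn}\{\det(u,v)\}\,g(u^\top v)}{\sqrt{N(r)}\,N(s)}\Big(\sqrt{1+r}\,s(1+s),\ \ rs\sin\theta,\ \ rs^2\ell(rs)\sin^2\theta\Big)^\top .$$
Each of the three coordinates is at most $1$ in absolute value. Below, $\{i,j,k\}=\{1,2,3\}$.

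**Lemma 1.** *Let $v_1,v_2,v_3\in\mathbb R^2$, with no two parallel or orthogonal. Put $r_i=\|v_i\|$, $D=\prod_iN(r_i)$ and $\Gamma=g_{12}g_{23}g_{31}$. Then*
$$\Gamma\ \ge\ \sum_{i=1}^3\psi_{v_i}(v_j)^\top\psi_{v_i}(v_k)+\frac{\Gamma_+\min_ir_i^4}{D}.$$

*Proof.* Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $r_1,r_2,r_3$, and let $\Pi=\prod_i(1+r_i)$. Let $\theta_i$ be the acute angle between lines $j$ and $k$. Set
$$t_i=r_jr_k,\quad \sigma_i=\sec\theta_i,\quad y_i=t_i/\sigma_i=|v_j^\top v_k|,\quad \kappa_i=\sin\theta_j\sin\theta_k,\quad H_i=t_i/g(y_i).$$
Condition (2) gives
$$\max(t_i,\sigma_i)\le H_i\le\sigma_i+\frac{t_i^2}{t_i+\sigma_i}.\tag{S1}$$
By substitution, $\psi_{v_i}(v_j)^\top\psi_{v_i}(v_k)=\varepsilon_i|\Gamma|\,\Omega_i/D$, where
$$\Omega_i=\Pi H_i+R_i,\qquad R_i=r_i^2\kappa_iH_i+\frac{e_3^2\kappa_i^2\,\ell(t_j)\ell(t_k)}{g(y_i)}.$$
Here $\varepsilon_i=1$ if the acute rotations taking line $i$ to the other two lines have the same direction, and $\varepsilon_i=-1$ otherwise.

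The three lines cut the circle of directions modulo $\pi$ into three arcs. There are two cases.

- *Case A: all arcs are shorter than $\pi/2$.* Then $\theta_1+\theta_2+\theta_3=\pi$, $\Gamma<0$, and every $\varepsilon_i=-1$. We must show that $\Omega_1+\Omega_2+\Omega_3\ge D$.
- *Case B: one arc is longer than $\pi/2$.* Relabel so that line 2 lies between the others. Then $\theta_2=\theta_1+\theta_3<\pi/2$, $\Gamma>0$, and $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1,-1,1)$. It suffices to show that $\Omega_1+\Omega_3-\Omega_2\le D-r_1^2r_3^2$.

**Case A.** Assume $r_1\le r_2\le r_3$, so that $t_3\le t_2\le t_1$. Since $\cos\theta_i=\kappa_i-\cos\theta_j\cos\theta_k\le\kappa_i$, we have $\kappa_iH_i\ge1$. The numbers $s_i=\sin^2\theta_i$ satisfy $\sum s_i=2+2\prod\cos\theta_i\ge2$. Expanding $\prod(1-s_i)\ge0$ then gives $\sum\kappa_i^2\ge\sum s_i-1\ge1$. As $g\le1$ and $\ell$ is nondecreasing,
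$$\sum_iR_i\ge\sum_ir_i^2+e_3^2\,\ell(t_2)\ell(t_3).$$
Let $X=\sum_i(H_i-t_i)$, a sum of nonnegative terms. The polynomial identity
$$D=\Pi e_2+1+e_1+\sum_ir_i^2+e_3^2-2e_3-e_1e_3$$
reduces our task to proving
$$\Pi X+Y\ge1+e_1,\qquad Y:=e_3^2\{\ell(t_2)\ell(t_3)-1\}+2e_3+e_1e_3.\tag{S2}$$

Suppose $t_3\ge1$. Then $Y=2e_3+r_1e_3+r_2r_3$. We have $e_3\ge r_3\ge r_2$ and $r_1e_3=t_2t_3\ge1$. Also $r_2r_3\ge r_1$, because $r_3\ge1$. Hence $Y\ge1+e_1$.

Suppose $t_3<1$. Then $e_3<r_3$, so $Y=e_3(2+e_1-e_3)\ge e_3(2+r_1+r_2)$. If $r_3\ge1$, this gives $Y\ge t_3(1+e_1)$, while $X\ge1-t_3$. If $r_3<1$, convexity of the secant gives $X\ge\sum\sigma_i-3\ge3$. Since $\Pi\ge1+e_1$, (S2) follows in both cases.

**Case B.** Write $(r_1,r_2,r_3)=(a,b,c)$, so that $(t_1,t_2,t_3)=(bc,ac,ab)$. Put $T=\max(1,t_2)$, $\ell_2=\ell(t_2)$, and $w_i=\kappa_i\sigma_i$. For $i\in\{1,3\}$ we have
$$\kappa_1^2+\kappa_3^2\le1,\qquad \sigma_1+\sigma_3\le\sigma_2+1,\qquad w_i\le1,\qquad w_i(\sigma_2-1)\le\sigma_2-\sigma_i.\tag{S3}$$
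The first inequality follows from $\sin^2\theta_1+\sin^2\theta_3\le1$, and the second from convexity. For $i=3$, the third follows from $\cos\theta_3=\kappa_3+\cos\theta_1\cos\theta_2$. By the same identity, the fourth is equivalent to $1-\cos\theta_1\le\kappa_3$. This holds because $\kappa_3\ge\sin^2\theta_1$. The case $i=1$ is symmetric.

*Step 1: bounding $R_1$ and $R_3$.* By (2),
$$\kappa_3H_3\le1+\frac{w_3y_3^2}{1+y_3},\qquad \frac1{g(y_3)}\le1+\frac1{y_3(1+y_3)}.$$
Using $e_3\kappa_3=c\,w_3y_3$, $w_3^2\le w_3$ and $\ell(t_1)\le1$, we obtain
$$R_3\le c^2+e_3^2\kappa_3^2\ell_2+c^2w_3\Big\{\ell_2y_3+(1-\ell_2)\frac{y_3^2}{1+y_3}\Big\}.$$
The expression in braces increases with $y_3$, and $y_3\le t_3$. Moreover $c^2t_3=t_1t_2$, $t_2\ell_2=T-1$, and $t_2(1-\ell_2)\le1$. So the last term is at most $w_3t_1(T-1)+t_1t_3/(1+t_3)$. Adding the symmetric bound for $R_1$ gives
$$R_1+R_3\le a^2+c^2+e_3^2\ell_2+(T-1)(w_3t_1+w_1t_3)+\frac{t_1t_3}{1+t_1}+\frac{t_1t_3}{1+t_3}.\tag{S4}$$

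*Step 2: absorbing the term with $T-1$.* Let $G=h(t_1)+h(t_3)-1-(H_1+H_3-H_2)$. We claim that
$$(T-1)(w_3t_1+w_1t_3)\le\Pi G+ac(a+c).\tag{S5}$$
Put $M=\max(\sigma_2,t_2)\ge T$ and
$$J_i(\sigma)=\frac{t_i^2}{t_i+1}-\frac{t_i^2}{t_i+\sigma}.$$
On $[1,\infty)$, the function $J_i$ is increasing, concave and 1-Lipschitz, with $J_i(1)=0$. By (S1),
$$G\ge(M+1-\sigma_1-\sigma_3)+J_1(\sigma_1)+J_3(\sigma_3),$$
and all three terms are nonnegative. Thus (S5) holds if $T=1$. It also holds if $b\le1$, since its left side is at most $ac\cdot b(a+c)$.

Now let $T=ac>1$ and $b>1$. By (S3), $M-\sigma_3\ge w_3(M-1)\ge w_3(T-1)$. The Lipschitz property, monotonicity and concavity give, in turn,
$$G\ge J_1(M+1-\sigma_3)\ge J_1\big(1+w_3(T-1)\big)\ge w_3J_1(T)=\frac{w_3t_1(T-1)}{(1+bc)(1+a/b)}.$$
Symmetrically, $G\ge w_1t_3(T-1)/\{(1+ab)(1+c/b)\}$. The two denominators sum to $2+ab+bc+2ac+(a+c)/b$, which is at most $\Pi$ because $b>1$. This proves (S5).

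*Step 3: conclusion.* We have $h(t)=1+t-t/(1+t)$. Also $\Pi\ge(1+a)(1+t_1)+t_3$ and $\Pi\ge(1+c)(1+t_3)+t_1$. Hence
$$\Pi\{h(t_1)+h(t_3)-1\}+\frac{t_1t_3}{1+t_1}+\frac{t_1t_3}{1+t_3}\le\Pi(1+t_1+t_3)-t_1(1+a)-t_3(1+c).$$
Further, $e_3^2\ell_2=b^2t_2(t_2-1)_+\le b^2(1-t_2+t_2^2)$. Combining these bounds with (S4), (S5) and $R_2\ge0$ yields
$$\begin{aligned}\Omega_1+\Omega_3-\Omega_2\le{}&\Pi(1+t_1+t_3)-t_1(1+a)-t_3(1+c)\\&+a^2+c^2+ac(a+c)+b^2(1-t_2+t_2^2).\end{aligned}$$
Comparing coefficients of $1$, $b$ and $b^2$ shows that the right side equals $D-a^2c^2(1+b)$. ∎

### S2 Proof of Theorem 2

For any bounded measurable $f$,
$$E\{B_{23}f(x_2,v_2)f(x_3,v_3)\}\ge0.\tag{S6}$$
To see this, take expectations in $n^{-2}\sum_{i,j\le n}B_{ij}f(x_i,v_i)f(x_j,v_j)\ge0$ and let $n\to\infty$.

First suppose that $v$ has a density, so that Lemma 1 applies almost surely. Multiply its inequality by $B_{12}B_{23}B_{31}$ and take expectations. Given $(x_i,v_i)$, apply (S6) to each coordinate of $(x,v)\mapsto B(x_i,x)\psi_{v_i}(v)$. This gives
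$$E(B_{12}B_{23}B_{31}\Gamma)\ge E\big(B_{12}B_{23}B_{31}\,\Gamma_+\min_ir_i^4/D\big).\tag{S7}$$
Both integrands are bounded and continuous in the polar vectors. Adding independent Gaussian noise to them and letting its variance vanish extends (S7) to every $P$. Some cone of opening less than $\pi/2$, with the origin removed, has positive probability. When all three vectors lie in it, $\Gamma>0$. So the right side of (S7) is positive.

It remains to check (2) for the two links. Both satisfy $g(t)\le\min(1,t)$. As $h(t)^2\ge1+t^2$, it suffices to show that $g(t)\ge t/\sqrt{1+t^2}$. For $\tanh$, this is equivalent to $\sinh t\ge t$. For the probit link, the two sides agree at $0$ and at $\infty$. The logarithm of the ratio of their derivatives is $\frac32\log(1+t^2)-\pi t^2/4$, which is concave in $t^2$ and vanishes at $0$. Their difference therefore first increases and then decreases, so it is nonnegative. ∎

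### S3 Proof of Theorem 1

For $d=1$, the product $g_{12}g_{23}g_{31}$ is nonnegative, and it is positive with positive probability. Sufficiency in (ii) is Theorem 2.

For necessity in (ii), take $x_1,\dots,x_m$ and nonzero reals $\zeta_i$ with $Q=\sum_{i,j}\zeta_i\zeta_jB(x_i,x_j)<0$. Fix any $x_0$. Give mass $\epsilon|\zeta_i|/B(x_0,x_i)$ to type $i$, which has position $x_i$ and polar vector $R^2(1,2\operatorname{sgn}\zeta_i)$. Give the remaining mass to type $0$, which has position $x_0$ and polar vector $(1/R,0)$. As $R\to\infty$, the expected signs between types converge:
$$g_{00}\to0,\qquad g_{0i}\to1,\qquad g_{ij}\to\operatorname{sgn}(\zeta_i\zeta_j)\qquad(i,j\ge1).$$
Triples with two or three nodes of type $0$ contribute nothing in the limit. So the numerator of (1) tends to $3\epsilon^2Q+O(\epsilon^3)$. It is negative for small $\epsilon$ and large $R$.

For (iii), give all nodes the same position, so that $B$ cancels in (1). Let $u_0,\dots,u_d$ be the vertices of a centered regular simplex. Put mass $1-y$ on $u_0/R$, and mass $y/d$ on each of $R^2u_1,\dots,R^2u_d$. As $R\to\infty$, we have $g_{00}\to0$, $g_{ii}\to1$ for $i\ge1$, and $g_{ij}\to-1$ for $i\ne j$. Therefore
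$$\beta\to3(1-y)y^2\,\frac{2-d}{d}+y^3\Big\{1-\frac{2(d-1)(d-2)}{d^2}\Big\}.$$
Taking $y=d(d-2)/(d^2-2)$ gives the stated value. ∎

### S4 Proofs of Corollary 2.1 and Proposition 1

*Corollary 2.1.* In (i), $B$ cancels in (1), so we may take it to be constant. In (ii), $e^\Theta$ is positive semidefinite by the Schur product theorem.

In (iii), strict log-concavity of the sigmoid gives $B(x,x')^2>B(x,x)B(x',x')$ at the two given points. So $B$ is not positive semidefinite, and Theorem 1(ii) applies. Now suppose that $B\le\rho$. The positive semidefinite kernel $\tilde B=(1-\rho)e^\Theta$ satisfies $(1-\rho)B\le\tilde B\le B$. Let $Z_\pm=E(B_{12}B_{23}B_{31}\Gamma_\pm)$, where $\Gamma_\pm$ are the positive and negative parts of $\Gamma$. Theorem 2 for $\tilde B$ gives $Z_+>(1-\rho)^3Z_-$. Hence $Z_+-Z_->-3\rho\,E(B_{12}B_{23}B_{31})$. ∎

*Proposition 1.* For (i), choose $g$ equal to $0$ on $[0,1]$, to $1/2$ on $[2,8]$, and to $1$ on $[20,\infty)$. Give masses $1-3\epsilon$, $2\epsilon$, $\epsilon$ to the vectors $(1,0)$, $(2,2)$, $(20,-40)$. Then $\beta=-\frac32\epsilon^2+O(\epsilon^3)$.

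For (ii), let $L=2k+1$, and let $u_1,u_2,u_3$ be unit vectors at $120^\circ$. Use three long types $R^2u_i$, each of mass $\epsilon$, and three short types $-u_i/R$, each of mass $1/3-\epsilon$. Let $I$ and $J$ be the $3\times3$ identity and all-ones matrices. List the long types first, and take $B$ proportional to
$$\begin{pmatrix}J+\eta I&J-I+\eta I\\ J-I+\eta I&J+\Lambda I\end{pmatrix}.$$
For each $\eta\in(0,1)$, this matrix is positive definite when $\Lambda$ is large.

As $R\to\infty$, the long–long, long–short and short–short blocks of $(B_{ij}g_{ij})$ become proportional to $S=(2+\eta)I-J$, $K=J-(1+\eta)I$ and $0$. A loop with no two consecutive short nodes has at least $k+1$ long nodes. So the limiting expectation is a positive multiple of $\epsilon^{k+1}\operatorname{tr}(SK^{2k})+O(\epsilon^{k+2})$. At $\eta=0$ the trace is $4-4^k$, which is negative for $k\ge2$. Choose $\eta$, $\Lambda$, $\epsilon$ and $R$ in this order. ∎

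### S5 Proof of Theorem 3

Replacing $P$ by the empirical distribution of $n$ draws changes the expected value of $q$ by $O(1/n)$. It therefore suffices to prove lower bounds for finitely supported distributions. This reduction also preserves the noiseless assumption almost surely.

Let $U(v,v')=\{1+g(v^\top v')\}/2$. For a distribution $\mu$ of polar vectors, put
$$p=E\,U(v_1,v_2),\qquad \delta(v)=E\,U(v,v_1),\qquad \Delta=\max_{v\in\operatorname{supp}\mu}\delta(v)\ge p .$$
Fix a finite set of vectors that is closed under negation. Call a distribution on this set *extremal* if it minimizes $q$ and, subject to this, minimizes $p$.

**Lemma 2.** *An extremal distribution satisfies $\Delta\le1/2$ and*
$$q\ge\Delta(1-\Delta),\qquad q\ge2\Delta-4\Delta^2,\qquad q\ge p+2\Delta-6\Delta^2.$$

*Proof.* For $v$ in the support, first-order optimality gives
$$q=\tfrac12+\tfrac12E\{g(v^\top v_1)\,g(v^\top v_2)\,g(v_1^\top v_2)\}.\tag{S8}$$
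Moving mass from a vector to its negative leaves $q$ unchanged, so it cannot decrease $p$. Moving a small mass from $v$ to $-v$ shows that $\delta(v)\le\delta(-v)=1-\delta(v)$. Hence $\Delta\le1/2$. Negating each vector $v'$ with probability $1-U(v,v')$ produces a distribution whose value of $p$ is the right side of (S8). Hence $p\le q$.

Now take $v$ with $\delta(v)=\Delta$, and let
$$\chi=U(v,v_1)\{1-U(v,v_2)\}+U(v,v_2)\{1-U(v,v_1)\}\in[0,1].$$
Then (S8) reads
$$q=p+2\Delta(1-\Delta)-2F,\qquad F=E\{\chi\,U(v_1,v_2)\}.$$
We have $F\le p\le q$ and $F\le2E\{U(v,v_1)\delta(v_1)\}\le2\Delta^2$. Bounding $2F$ by $p+q$, by $p+2\Delta^2$ and by $4\Delta^2$ gives the three inequalities. ∎

**Lemma 3.** *For every nondecreasing link and every finitely supported distribution on $\mathbb R^d$, we have $p\ge1/(d+10)$.*

*Proof.* On a finite set of inner products, $g$ is a convex combination of the links $\operatorname{sgn}(t)1\{|t|>\tau\}$ with $\tau>0$. Since $p$ is affine in $g$, we may assume that $g$ has this form. By rescaling, we may take $\tau=1$.

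Let $M_{ij}=1+g(v_i^\top v_j)\in\{0,1,2\}$, and note that $M_{ii}\ge1$. Choose a probability vector $\mu$ minimizing $2p=\mu^\top M\mu$ with the smallest possible support, and discard the other indices. Then $z=\mu/(2p)$ satisfies $Mz=\mathbf 1$.

For $i\ne j$ we have $M_{ii}+M_{jj}>2M_{ij}$. Otherwise the objective is concave along transfers of mass between $i$ and $j$, and the support could be reduced. This has two consequences:

- For $i\ne j$, we have $M_{ij}\le1$, and hence $v_i^\top v_j\le2M_{ij}-1$.
- At most one index has $M_{ii}=1$, because two vectors of norm at most $1$ have $M_{ij}=1$. So $z_i\le1/2$ for all but one index, and $z_i\le1$ always.

Let $\lambda$ be an extreme point of the polytope
$$\Big\{\lambda:\ \sum_i\lambda_iv_i=0,\ \ \sum_i\lambda_i=0,\ \ |\lambda_i|\le z_i\Big\}.$$
At most $d+1$ of its coordinates have $|\lambda_i|<z_i$. Its positive and negative parts $\lambda^\pm$ have disjoint supports and a common total $s$. Since $M\lambda^-\le Mz=\mathbf 1$,
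$$0\le\Big\|\sum_i\lambda_i^+v_i\Big\|^2=\sum_{i,j}\lambda_i^+\lambda_j^-\,v_i^\top v_j\le2(\lambda^+)^\top M\lambda^--s^2\le2s-s^2 .$$
Thus $s\le2$, and $1/(2p)=\sum_iz_i\le2s+(d+2)/2\le(d+10)/2$. ∎

To prove Theorem 3, consider an extremal distribution. We may assume that $q\le3/d$. Lemma 2 gives $\Delta\le2q\le6/d$. Using $\Delta\ge p$ and both lemmas,
$$q\ge3p-6\Delta^2\ge\frac3{d+10}-\frac{216}{d^2}\ge\frac3d-\frac{246}{d^2}.$$
The matching upper bound for the logistic link follows from Theorem 1(iii), since $d(d-2)^3/(d^2-2)^2=1-6/d+O(d^{-2})$. ∎

### S6 Proof of Theorem 4

We use the classical fact that $\mathbb R^d$ contains no $d+2$ vectors with pairwise negative inner products. Let $c(v,v')$ be the probability that $(v,v',v_1)$ is unbalanced.

*Part (i).* Call a tuple *antibalanced* if negating some of its vectors makes all inner products between different entries negative. A triple is antibalanced exactly when it is unbalanced, which has probability $\tau=1-q$. Let $f(v_1,v_2,v_3)$ be the conditional probability that $(v_1,\dots,v_4)$ is antibalanced.

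Given an antibalanced quadruple, a fifth vector extends at most one of its four triples to an antibalanced quadruple. Otherwise all five vectors would be antibalanced, which is impossible in $\mathbb R^3$. Hence $4Ef^2\le Ef$. Since $f$ vanishes on balanced triples, $(Ef)^2\le\tau Ef^2$. Therefore $Ef\le\tau/4$.

Given an unbalanced triple, a fourth vector forms an unbalanced triple with either one or three of its pairs. The second case occurs exactly when the quadruple is antibalanced. Thus
$$3\tau^2\le3E\,c(v_1,v_2)^2=\tau+2Ef\le3\tau/2,$$
so $\tau\le1/2$. If $\tau=1/2$, then $c=1/2$ almost surely. This says that the self-adjoint integral operator with kernel $\operatorname{sgn}(v^\top v')$ has square zero. That is impossible because the kernel is nonzero. Hence $q>1/2$.

*Part (ii).* Put $m=d+1\ge14$. The simplex attains $q_0=(3m-2)/m^2$. Suppose that some distribution has $q<q_0$. By the reduction in Section S5, we may take it to be extremal on a finite set of pairwise non-orthogonal vectors.

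The theorem of Motzkin and Straus (1965) states that, in a graph without a clique of size $m+1$, two i.i.d. random vertices are adjacent with probability at most $1-1/m$. Applied to the obtuse pairs, it gives $p\ge1/m$.

We now apply the three inequalities of Lemma 2 in order. Since $q<q_0<0.21$, the first gives $\Delta<0.3$. The second then gives $\Delta<0.15$. The third gives
$$2\Delta-6\Delta^2\le q-p<2(m-1)/m^2<0.14,$$
and hence $\Delta<0.1$.

On the support, $c\le2\Delta$ for acute pairs and $c\ge1-2\Delta$ for obtuse pairs, while $c(v,v)=0$. Since the weights maximize $1-q$, second-order optimality gives $\sum_{v,v'}\eta_v\eta_{v'}c(v,v')\le0$ for every $\eta$ on the support with sum zero.

Suppose that $v$ is acute to both $v'$ and $v''$, while $v'$ and $v''$ are obtuse. Taking $\eta=(-2,1,1)$ on these three vectors yields
$$1-2\Delta\le c(v',v'')\le2c(v,v')+2c(v,v'')\le8\Delta ,$$
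which contradicts $\Delta<0.1$. Therefore acuteness is an equivalence relation on the support, and it has at most $m$ classes. A triple is unbalanced exactly when it meets three different classes. By Maclaurin's inequality, this has probability at most $(m-1)(m-2)/m^2=1-q_0$. This contradicts $q<q_0$. ∎
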